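# The cost of approximating projective families of distributions in the generalised distribution semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weitkämper showed that projective generalised probabilistic logic programs express only a narrow class of projective families of distributions exactly. We determine the cost of expressing families approximately. Fix a finite relational signature without propositions and of maximal arity $r\ge2$. Let $\Delta_n$ be the number of ground atoms over $n$ elements that mention a given element. Consider families with the independence property, which is necessary for arbitrarily good approximation. For every fixed total variation error in $(0,1/e)$, the number of probabilistic facts that a projective program needs on domains of size $n$ is $\Delta_n+O(\log n)$ in the worst case. Determinate programs with fair unary facts attain this bound, while the lower bound allows any positive arities, real weights and any deterministic part. A Baire-generic family with the independence property attains the lower bound for infinitely many $n$. For every fixed error in $(0,1)$, the worst-case length of an approximating determinate program is $2^{r\Delta_n+O(n^{r-2}\log n)}$, and no formalism with finite descriptions improves on this beyond the error term.

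## 1. Introduction

The distribution semantics [1, 2] builds a random relational structure by applying a deterministic program to independent probabilistic facts. Such a model is *projective* [3] if the probabilities of statements about given individuals do not depend on the surrounding domain. Projective models are attractive because a query can be answered on the individuals it mentions, but they are scarce. This has been shown for probabilistic logic programs [4] and for two-variable Markov logic networks [5].

Weitkämper [6] traced this scarcity to the distribution semantics itself. Even with an arbitrary deterministic part, a projective program satisfies the strong independence principle of Ronel and Vencovská [7], and its distributions can already be obtained from a determinate program.

These results concern exact representation on all domains. In applications one may accept a small error on domains of bounded size. The only obstruction is then the *independence property* (IP), which says that statements about disjoint sets of individuals are independent. The question becomes how large the program must be.

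That approximation is possible is known from the theory of graph limits and exchangeable arrays [8, 9]: one draws a large structure from the family and samples from that structure. Applying the usual variance estimate to each world separately gives a program with $O(n^r)$ probabilistic facts, where $n$ is the domain size and $r$ the maximal arity. The entropy of samples from such families has also been studied [10, 11]. Entropy gives no useful lower bound here, because a single fact of arity $r+1$ supplies more random bits than a large world has atoms. We know of no earlier matching bounds.

We prove that, for $r\geq 2$ and any fixed error in $(0,1/e)$, the worst case over families with IP requires

$$\Delta_n+O(\log n)$$

probabilistic facts in a projective program. Here $\Delta_n=\Theta(n^{r-1})$ counts the atoms that mention one given individual. The upper bound is achieved by determinate programs with fair unary facts. The lower bound holds for every projective generalised program without propositions. We also determine the leading term in the exponent of the worst-case program length, with a lower bound that applies to any formalism with finite descriptions.

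The upper bound adapts the soft covering method of Wyner [12] and of Han and Verdú [13] to overlapping substructures. The lower bounds use random codes. One step is the list-size argument familiar from the Johnson bound, and the counting argument for program length is in the spirit of the converse in [13]. The link to the distribution semantics is the strong independence theorem of [6].

## 2. Frameworks

### 2.1. Preliminaries

All signatures are finite and relational, and all arities are positive. We fix a signature $L$ of maximal arity $r\ge2$ and a symbol $R\in L$ of arity $r$. Logarithms are binary, $[n]=\{1,\dots,n\}$, and $(N)_k=N(N-1)\cdots(N-k+1)$. Put

$$a_n=\sum_{U\in L}n^{\operatorname{arity}(U)},\qquad \Delta_n=a_n-a_{n-1}.$$

There are $a_n$ ground atoms over $[n]$, and $\Delta_n$ of them mention a given element. The sequence $\Delta_n$ is increasing. An *$n$-world* is an $L$-structure on $[n]$.

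Let $H$ be a structure on $V$ and let $x:[n]\to V$ be a tuple, possibly with repetitions. We write $H_x$ for the $n$-world in which $U(i_1,\dots,i_j)$ holds exactly when $H\models U(x(i_1),\dots,x(i_j))$. If $x$ is followed by one more entry $c$, we write $H_{x,c}$.

For non-negative measures on a finite set, let

$$\operatorname{ov}(\mu,\nu)=\sum_\omega\min(\mu(\omega),\nu(\omega)).$$

This *overlap* is monotone and subadditive in each argument. The total variation distance of two probability distributions is $d(\mu,\nu)=1-\operatorname{ov}(\mu,\nu)$.

We use McDiarmid's inequality [14]. If $F$ is a function of independent variables, and changing the $i$th variable changes $F$ by at most $c_i$, then for $v>0$

$$\Pr(F\ge \mathbb EF+v)\le\exp\Big(-2v^2\Big/\sum_ic_i^2\Big).\tag{1}$$

### 2.2. Projectivity

**Definition 1.** A *family* $Q$ consists of a distribution $Q_n$ on $n$-worlds for each $n$. It is *projective* if $H_x$ has law $Q_k$ whenever $H$ has law $Q_n$ and $x:[k]\to[n]$ is injective. A projective family has *IP* if the restrictions of a random world to any two disjoint sets are independent. We denote the set of projective $L$-families with IP by $\mathcal I$.

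For projective families, $d(P_n,Q_n)$ is non-decreasing in $n$. An approximation on domains of size $n$ is therefore also valid on all smaller domains.

We give $\mathcal I$ the topology of convergence of the probabilities of all worlds. Projectivity and IP are closed conditions, so $\mathcal I$ is compact and metrisable.

**Definition 2.** Let $H$ be a finite structure and $\pi$ a distribution on its domain. The *blow-up* $\operatorname{Bl}(H,\pi)$ is the family whose $n$th member is the law of $H_x$, where the entries of $x$ are drawn independently from $\pi$. We omit $\pi$ when it is uniform.

Every blow-up lies in $\mathcal I$.

### 2.3. The distribution semantics

Following [6], a *generalised probabilistic logic program*, or *program* for short, has a signature $L^*\supseteq L$. Some symbols of $L^*$ are designated as *probabilistic facts* and carry weights in $(0,1)$. On any finite domain, the ground atoms of these symbols are drawn independently according to their weights. An arbitrary deterministic map then expands the result to an $L^*$-structure. Forgetting the symbols outside $L$ gives the *reduct* of the program.

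A program is *projective* if its family of $L^*$-distributions is projective. It is *determinate* if the expansion is given by quantifier-free formulas. Determinate programs are projective. When counting probabilistic facts we count symbols, not their ground instances.

**Definition 3.** For a projective family $Q$, let $m_Q(n,\varepsilon)$ be the least number of probabilistic facts in a projective program whose reduct $P$ satisfies $d(P_n,Q_n)\le\varepsilon$.

Our lower bounds on $m_Q$ use only the following consequence of the semantics. The *type* of an element is the restriction of the world to that element, up to renaming.

**Definition 4.** An $L$-family is a *$K$-type family* if it is the reduct of a projective family in which at most $K$ types have positive probability and the following holds for all subsets $A,B$ of any finite domain:

$(*)$ Given the types of the elements of $A\cap B$, the atoms over $A$ are jointly independent of the collection of those atoms over $B$ that mention at most one element of $A\cap B$.

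Types and atoms here refer to the larger signature. For disjoint $A$ and $B$, condition $(*)$ is IP.

**Proposition 1.** *The reduct of a projective program with $m$ probabilistic facts is a $2^m$-type family.*

*Proof.* By [6, Theorem 1], a projective program satisfies the strong independence principle. Its first two levels state the following. Ground formulas with no common element are independent. Ground formulas are independent given the types of their common elements, provided no pair of distinct elements occurs together in an atom of each formula.

Apply this to conjunctions of literals describing the two sets of atoms in $(*)$. Their common elements are exactly those of $A\cap B$, and no atom of the second set mentions two of them. This proves $(*)$.

On a one-element domain there are $2^m$ outcomes for the probabilistic facts, and each determines the type. ∎

In particular, reducts of projective programs have IP. Since IP is a closed condition, $m_Q(n,\varepsilon)$ can be finite for all $n$ and all $\varepsilon>0$ only if $Q\in\mathcal I$.

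**Lemma 1.** *If $H$ has $2^m$ elements, then $\operatorname{Bl}(H)$ is the reduct of a determinate program with $m$ unary facts of weight $1/2$ and at most $|L|2^{rm}$ clauses, each with at most $rm$ body literals.*

*Proof.* Identify the domain of $H$ with $\{0,1\}^m$. The facts assign an independent uniform bit string to each individual. For every true atom $U(h_1,\dots,h_j)$ of $H$, add a clause with head $U(X_1,\dots,X_j)$ whose body says that each $X_i$ carries the string $h_i$. ∎

**Example 1.** The blow-up of a single directed edge is the reduct of this program:

```
0.5 :: u(X).
edge(X,Y) :- \+ u(X), u(Y).
```

## 3. Approximation by projective programs

### 3.1. Compressing a family

We first bound the size of a structure whose blow-up approximates a given family. The second case of the following proposition will be used in Section 3.4.

**Proposition 2.** *Let $Q\in\mathcal I$, $n\geq1$ and $0<\varepsilon<1$. Put $\kappa=2^{\Delta_n}$. If $Q$ is a $K$-type family, one may instead put $\kappa=(K2^{\Delta_n})^{1/2}$. For every integer $T\ge2n^2\kappa/\varepsilon^2$ there is a structure $H$ on $[T]$ with*

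$$d(\operatorname{Bl}(H)_n,Q_n)\le\varepsilon.$$

*Proof.* Draw $H$ from $Q_T$. Let $\widehat Q(\omega)$ be the fraction of injections $x:[n]\to[T]$ with $H_x=\omega$. Projectivity gives $\mathbb E\widehat Q=Q_n$. For injections $x,y$ put

$$\Phi(x,y)=\sum_{\omega:\,Q_n(\omega)>0}\frac{\Pr(H_x=H_y=\omega)}{Q_n(\omega)}.$$

By the Cauchy–Schwarz inequality,

$$\big(2\,\mathbb E\,d(\widehat Q,Q_n)\big)^2\le\sum_{\omega:\,Q_n(\omega)>0}\frac{\operatorname{Var}\widehat Q(\omega)}{Q_n(\omega)}=\mathbb E_{x,y}\Phi(x,y)-1,\tag{2}$$

where $x,y$ are independent uniform injections.

Fix $x,y$, and put $J=y^{-1}(\operatorname{im}x)$ and $s=|J|$. We claim that $\Phi(x,y)\le\kappa^s$. For $i=1,2$, let $b_i$ count the $L$-atoms over $[n]$ that mention at least $i$ distinct elements of $J$. Double counting gives $b_1+b_2\le s\Delta_n$.

Let $E_\omega$ be the event that $H_y$ agrees with $\omega$ on all atoms that mention no element of $J$. By IP,

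$$\Pr(H_x=H_y=\omega)\le Q_n(\omega)\Pr(E_\omega).$$

Every outcome belongs to exactly $2^{b_1}$ of the events $E_\omega$. Hence $\Phi(x,y)\le2^{b_1}$, which proves the claim in the first case.

In the second case, regard $H$ as the reduct of a random world satisfying $(*)$. Let $E'_\omega$ be the event that $H_y$ agrees with $\omega$ on all atoms that mention at most one element of $J$. Let $\theta$ range over the at most $K^s$ assignments of types to $y(J)$ that have positive probability. By $(*)$,

$$\Pr(H_x=H_y=\omega)\le\sum_\theta\Pr(H_x=\omega,\ \theta)\Pr(E'_\omega\mid\theta)\le Q_n(\omega)\sum_\theta\Pr(E'_\omega\mid\theta).$$

Every outcome belongs to exactly $2^{b_2}$ of the events $E'_\omega$, so $\Phi(x,y)\le K^s2^{b_2}$. The geometric mean of our two bounds is at most $(K2^{\Delta_n})^{s/2}$, proving the claim.

For random $x,y$, a given set of $j$ positions lies in $J$ with probability at most $(n/T)^j$. Since $\kappa^{|J|}=\sum_{I\subseteq J}(\kappa-1)^{|I|}$, we obtain

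$$\mathbb E_{x,y}\Phi(x,y)\le(1+n\kappa/T)^n\le\exp(\varepsilon^2/2)\le1+\varepsilon^2.$$

By (2), some $H$ satisfies $d(\widehat Q,Q_n)\le\varepsilon/2$. Finally, $d(\operatorname{Bl}(H)_n,\widehat Q)$ is at most the probability that a uniform $n$-tuple from $[T]$ has a repetition. This is at most $n^2/(2T)\le\varepsilon/2$. ∎

**Theorem 1.** *Let $Q\in\mathcal I$, $n\ge1$ and $0<\varepsilon<1$. There is a determinate program with*

$$m=\Delta_n+\lceil2\log(n/\varepsilon)\rceil+1$$

*fair unary facts whose reduct is within distance $\varepsilon$ of $Q$ on all domains of size at most $n$. For fixed $L$ and $\varepsilon$, it can be written in $2^{r\Delta_n+O(\log n)}$ bits.*

*Proof.* Apply Proposition 2 with $T=2^m$, followed by Lemma 1. ∎

**Remark 1.** If $Q$ is concentrated on simple undirected graphs, the sum defining $\Phi$ involves only such graphs, and the first bound becomes $\Phi(x,y)\le2^{s(n-1)}$. Thus the $n$-vertex sample of any graphon is within distance $\varepsilon$ of the $n$-vertex sample of a graph on $\lceil n^22^n/\varepsilon^2\rceil$ vertices.

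### 3.2. Random structures with rare individuals

Both lower bounds use a blow-up with two kinds of points. There are polynomially many *ordinary* points, which carry almost all the probability and can be identified from a sample. There are exponentially many *special* points, each of which behaves like a random codeword indexed by tuples of ordinary points.

Fix a non-empty finite $L$-structure $H$ and a number $0<\eta\le1/2$. The freedom to choose $H$ and $\eta$ is needed only for the statement about generic families. Asymptotic notation refers to $n\to\infty$ with $L,H,\eta$ fixed.

Let $O=\operatorname{dom}(H)\times[n^{r+1}]$ be the set of ordinary points, and put $N=|O|$. Let $S$ be a disjoint set of $M$ special points. Define a random structure $G$ on $O\cup S$ by choosing all atoms independently:

- An atom over $O$ has the truth value of its projection to $H$ with probability $1-\eta$.
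- An atom mentioning a special point is true with probability $1/2$.

Let $\pi_p$ spread mass $p$ uniformly over $S$ and mass $1-p$ uniformly over $O$. We will choose $M$ and $p$ separately for the two bounds.

**Definition 5.** An injective tuple $x:[k]\to O$ is *recognisable* if no other injective $x':[k]\to O$ satisfies $G_{x'}=G_x$. For $c\in S$, the pair $(x,c)$ is *recognisable* if $x$ is recognisable and no other $c'\in S$ satisfies $G_{x,c'}=G_{x,c}$.

**Lemma 2.** *Let $n/2\le k<n$, let $x:[k]\to O$ be injective, and let $c\in S$. Then $x$ fails to be recognisable with probability at most $2^{-\Omega(n)}$. The pair $(x,c)$ fails to be recognisable with probability at most $2^{-\Omega(n)}+M2^{-\Delta_{k+1}}$.*

*Proof.* Suppose that an injective $x'$ differs from $x$ in $j\ge1$ positions. Consider the $jk$ atoms $R(i,i',\dots,i')$ with $x(i)\ne x'(i)$ and $i'\in[k]$. For each of them, $G_x=G_{x'}$ requires two distinct atoms of $G$ to have equal truth values.

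Since $x$ and $x'$ are injective, each atom of $G$ occurs in at most two of these equations. We can therefore select at least $jk/3$ equations involving disjoint pairs of atoms. They hold independently, each with probability at most $1-\eta$. The first failure probability is thus at most

$$\sum_{j\ge1}(kN)^j(1-\eta)^{jk/3}=2^{-\Omega(n)}.$$

For $c'\ne c$, the equality $G_{x,c'}=G_{x,c}$ requires agreement of $\Delta_{k+1}$ disjoint pairs of fair bits. A union bound over $c'$ finishes the proof. ∎

### 3.3. The number of probabilistic facts

In this subsection we set

$$M=\lfloor2^{\Delta_n}/n^4\rfloor,\qquad p=1/n,\qquad k=n-1,$$

and use the auxiliary parameters

$$q=3r+4,\qquad t=n^4,\qquad\delta=n^{-2},\qquad\tau=n^{-4r-3},\qquad\gamma=n^{-5r-9}.$$

A sample of size $n$ contains exactly one special point with probability about $1/e$. We will show that a program imitating such samples must essentially store the codeword in the type of one individual. The difficulty is to exclude programs that assemble the codeword from facts of higher arity. Part (d) of the next lemma does this: a structure of polynomial size cannot contain many copies of codewords unless it repeats some of them often.

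An $n$-world *matches* $c\in S$ if it equals $G_{x,c}$ for a recognisable $x:[k]\to O$. For an $L$-structure $\Gamma$ on $[t]\cup\{*\}$, let $Z_c(\Gamma)$ be the fraction of injections $y:[k]\to[t]$ for which $\Gamma_{y,*}$ matches $c$.

**Lemma 3.** *With probability $1-o(1)$, the structure $G$ has the following properties.*

*(a) For all but a fraction $\delta$ of the pairs $(x,c)$ with $x:[k]\to O$ injective and $c\in S$, the pair is recognisable, and so is every subtuple of $x$ of length $k-q$.*

*(b) For any distinct $c,c'\in S$, the atoms $R(c,o,\dots,o)$ and $R(c',o,\dots,o)$ agree for at most $3N/4$ points $o\in O$.*

*(c) No $n$-world matches more than $a_n$ special points.*

*(d) Every $L$-structure $\Gamma$ on $[t]\cup\{*\}$ satisfies*

$$\sum_{c:\ Z_c(\Gamma)\le\tau}Z_c(\Gamma)\le\delta.$$

*Proof.* By Lemma 2, the expected fraction of exceptions in (a) is at most $n^{-4}+(1+n^q)2^{-\Omega(n)}$. Markov's inequality gives (a).

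By (1), property (b) fails with probability at most $M^2\exp(-N/8)$. This tends to zero because $\log M=O(n^{r-1})$ and $N\ge n^{r+1}$.

For (c) and (d), condition on the atoms over $O$. This determines which tuples are recognisable. A fixed $n$-world now matches a fixed $c$ with probability at most $2^{-\Delta_n}$. Matches with different special points depend on disjoint sets of atoms and are therefore independent. Consequently, (c) fails with probability at most

$$2^{a_n}(M2^{-\Delta_n})^{a_n}\le(2/n^4)^{a_n}=o(1).$$

For a fixed $\Gamma$, let $Y$ be the sum in (d). It is a sum of independent variables with values in $[0,\tau]$, one for each $c$, and $\mathbb EY\le n^{-4}$. Since $\exp(v)\le1+2v$ on $[0,1]$, we have $\mathbb E\exp(Y/\tau)\le\exp(2n^{-4}/\tau)$. Hence

$$\Pr(Y>\delta)\le\exp(-\delta/(2\tau))=\exp(-n^{4r+1}/2).$$

There are only $2^{a_{t+1}}=2^{O(n^{4r})}$ structures $\Gamma$, so a union bound gives (d). ∎

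**Proposition 3.** *Suppose that $G$ satisfies (a)–(d), and let $Q=\operatorname{Bl}(G,\pi_{1/n})$. Every $K$-type family $P$ with $K\le2^{\Delta_n}n^{-10r-23}$ satisfies*

$$d(P_n,Q_n)\ge1/e-o(1),$$

*where the error term does not depend on $G$ or $P$.*

*Proof.* Let $n$ be large, so that $K\le\gamma^2M$. Let $\sigma$ be the law of $G_{x,c}$ for a uniform injection $x:[k]\to O$ and an independent uniform $c\in S$. We will prove that

$$\operatorname{ov}(\sigma,P_n)\le4\delta.\tag{3}$$

This suffices. With probability $w=1/e-o(1)$, an $n$-tuple drawn from $\pi_{1/n}$ is injective and has exactly one special entry. Given this event and the position of that entry, the resulting world has law $\sigma$ up to a permutation of $[n]$. As $P_n$ is invariant under permutations, subadditivity gives $\operatorname{ov}(Q_n,P_n)\le1-w+4n\delta$. Therefore $d(P_n,Q_n)\ge w-4/n$.

*Step 1: removing exceptional worlds.* Call an injection $x:[k-q]\to O$ *tame* if it is recognisable and

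$$P_{k-q}(G_x)\le n^{q+2}/(N)_{k-q}.$$

Distinct recognisable tuples give distinct worlds. The tuples that are recognisable but not tame thus form a fraction at most $n^{-q-2}$ of all injections.

Call a pair $(x,c)$ with $x:[k]\to O$ *good* if it is recognisable and all subtuples of $x$ of length $k-q$ are tame. There are at most $n^q$ such subtuples. By (a), all but a fraction $2\delta$ of the pairs are good.

For $c\in S$, define a function on $n$-worlds by

$$f_c(\omega)=\min\big(1,\sigma(\omega)/P_n(\omega)\big)$$

if $P_n(\omega)>0$ and $\omega=G_{x,c}$ for a good pair $(x,c)$. Put $f_c(\omega)=0$ otherwise. A world arising from a good pair arises from no other pair. Hence the $f_c$ have disjoint supports, their sum $f$ is at most $1$, and

$$\mathbb E_{P_n}f_c\le1/M,\qquad\operatorname{ov}(\sigma,P_n)\le2\delta+\mathbb E_{P_n}f.\tag{4}$$

To prove (3), suppose for a contradiction that $\mathbb E_{P_n}f\ge2\delta$.

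*Step 2: codewords must be repeated.* Draw $\Gamma$ on $[t]\cup\{*\}$ from $P$, as the reduct of a random world satisfying $(*)$. Put

$$W_c=\mathbb E_y\,f_c(\Gamma_{y,*}),$$

where $y:[k]\to[t]$ is a uniform injection. Then $W_c\le Z_c(\Gamma)$, and projectivity gives $\mathbb E\sum_cW_c\ge2\delta$.

By (c), $\sum_cZ_c(\Gamma)\le a_n$, so at most $a_n/\tau$ points $c$ have $Z_c(\Gamma)>\tau$. By (d), all other points contribute at most $\delta$ to $\sum_cW_c$. The Cauchy–Schwarz inequality yields

$$\sum_cW_c^2\ge\frac{\tau}{a_n}\Big(\max\Big(0,\sum_cW_c-\delta\Big)\Big)^2.$$

By Jensen's inequality and the bound $a_n\le n^{r+1}$, valid for large $n$,

$$\mathbb E\sum_cW_c^2\ge\frac{\tau\delta^2}{a_n}\ge n^{-5r-8}=n\gamma.\tag{5}$$

*Step 3: a type favours few codewords.* Put $V_c=\{G_{x,c}:x\text{ tame}\}$. Fix an injection $z:[k-q]\to[t]$ and a type $\theta$ of positive probability for the element $*$. Write

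$$\beta_\theta(c)=\Pr(\Gamma_{z,*}\in V_c\mid\theta).$$

We claim that fewer than $2/\gamma$ points $c$ have $\beta_\theta(c)\ge\gamma$.

Suppose that $\Gamma_{z,*}\in V_c\cap V_{c'}$ with $c\ne c'$. Tame tuples are recognisable, so both memberships are witnessed by the same tame $x$. Then $\Gamma_z=G_x$, and all entries of $x$ lie in the agreement set from (b). At most $(3/4)^{k-q}(N)_{k-q}$ injections take their values in that set. By IP in the larger signature, $\Gamma_z$ is independent of the type of $*$. Tameness therefore gives

$$\Pr(\Gamma_{z,*}\in V_c\cap V_{c'}\mid\theta)\le n^{q+2}(3/4)^{k-q}=o(\gamma^2).$$

If $2/\gamma$ points had $\beta_\theta(c)\ge\gamma$, the Bonferroni inequality would give the union of their events a conditional probability of at least $2-o(1)$. This proves the claim.

*Step 4: few types allow few repetitions.* For independent uniform injections $y,y'$,

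$$\mathbb E\sum_cW_c^2=\mathbb E_{y,y'}\,\mathbb E_\Gamma\sum_cf_c(\Gamma_{y,*})f_c(\Gamma_{y',*}).\tag{6}$$

The innermost sum is at most $1$. The images of $y$ and $y'$ share more than $q$ elements with probability at most $(n^2/t)^{q+1}\le\gamma$.

Fix $y,y'$ sharing at most $q$ elements, and choose a subtuple $z$ of $y'$ of length $k-q$ that avoids $\operatorname{im}y$. If $f_c(\Gamma_{y',*})>0$, then $\Gamma_{z,*}\in V_c$. By $(*)$, the worlds $\Gamma_{y,*}$ and $\Gamma_{z,*}$ are independent given the type of $*$. Hence

$$\mathbb E_\Gamma\sum_cf_c(\Gamma_{y,*})f_c(\Gamma_{y',*})\le\sum_{\theta,c}\alpha_\theta(c)\beta_\theta(c),$$

where $\alpha_\theta(c)=\Pr(\theta)\,\mathbb E[f_c(\Gamma_{y,*})\mid\theta]$.

The numbers $\alpha_\theta(c)$ sum to at most $1$, and each is at most $1/M$ by (4). The terms with $\beta_\theta(c)<\gamma$ thus contribute at most $\gamma$. By Step 3, the remaining terms contribute at most $2K/(\gamma M)\le2\gamma$.

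It follows that (6) is at most $4\gamma$, contradicting (5). ∎

**Theorem 2.** *Fix $0<\varepsilon<1/e$. For every sufficiently large $n$, some $Q\in\mathcal I$ satisfies*

$$m_Q(n,\varepsilon)>\Delta_n-(10r+23)\log n.\tag{7}$$

*Consequently,*

$$\max_{Q\in\mathcal I}m_Q(n,\varepsilon)=\Delta_n+O(\log n).$$

*Moreover, the families that satisfy (7) for infinitely many $n$ form a comeagre subset of $\mathcal I$.*

*Proof.* Lemma 3 and Propositions 1 and 3 give (7). Theorem 1 gives the matching upper bound.

For the last assertion, let $\mathcal U_n$ consist of those $Q\in\mathcal I$ with $\inf_Pd(P_n,Q_n)>\varepsilon$, where $P$ ranges over the families in Proposition 3. The infimum is a Lipschitz function of $Q_n$, so $\mathcal U_n$ is open. Its members satisfy (7). It suffices to show that every non-empty open subset of $\mathcal I$ meets $\mathcal U_n$ for all large $n$, since then each $\bigcup_{n\ge n_0}\mathcal U_n$ is open and dense.

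Such an open set contains a neighbourhood $\{Q:d(Q_j,Q^0_j)<\zeta\}$, for some $Q^0\in\mathcal I$, $j\ge1$ and $0<\zeta<1$. By Proposition 2, choose $H$ with $d(\operatorname{Bl}(H)_j,Q^0_j)\le\zeta/2$. Construct $G$ from this $H$ with $\eta=\zeta/(8a_j)$. Coupling ordinary points with their projections to $H$ gives

$$\mathbb E_G\,d\big(\operatorname{Bl}(G,\pi_{1/n})_j,\operatorname{Bl}(H)_j\big)\le j/n+a_j\eta.$$

For large $n$, Markov's inequality shows that this distance is less than $\zeta/2$ with probability at least $1/2$. By Lemma 3 and Proposition 3, $\operatorname{Bl}(G,\pi_{1/n})\in\mathcal U_n$ with probability $1-o(1)$. Some $G$ has both properties. ∎

### 3.4. Program length and large errors

We now allow several special points in a sample. The atoms between them carry about $M^r$ independent bits, which leads to a lower bound on the length of any description.

**Theorem 3.** *There is a constant $C$, depending only on $L$, such that the following holds for every $0<\varepsilon<1$ and all sufficiently large $n$. If $\mathcal N$ is a set of distributions on $n$-worlds with*

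$$\log|\mathcal N|\le2^{\,r\Delta_n-Cn^{r-2}\log n},$$

*then some $Q\in\mathcal I$ satisfies $d(Q_n,\nu)>\varepsilon$ for every $\nu\in\mathcal N$.*

*Proof.* Use the construction of Section 3.2 with a one-element $H$ and with

$$\eta=1/2,\qquad\lambda=6\lceil\log n\rceil,\qquad p=\lambda/n,\qquad M=\lfloor2^{\Delta_{n-2\lambda}}/n\rfloor.$$

Put $Q=\operatorname{Bl}(G,\pi_p)$, and let $\mu=\pi_p^{\otimes n}$ be the law of the sampled tuple.

Call a tuple $u:[n]\to O\cup S$ *regular* if:

- it is injective;
- its number $s$ of special entries lies in $[\lambda/2,2\lambda]$;
- $(x,c)$ is recognisable for each special entry $c$, where $x$ is the subtuple of ordinary entries.

Under $\mu$, the first condition fails with probability at most $n^2/N+n^2/M=o(1)$. The second fails with probability $o(1)$ by Chebyshev's inequality. For a tuple satisfying both, Lemma 2 shows that the third fails with probability at most $2\lambda(2^{-\Omega(n)}+1/n)=o(1)$ over $G$.

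Call an atom $R(c_1,\dots,c_r)$ *pure* if its arguments are distinct special points. Since $r\ge2$, regularity does not depend on pure atoms. Fix all other atoms so that the irregular tuples have $\mu$-measure $o(1)$. The pure atoms remain independent fair bits.

For $\nu\in\mathcal N$, subadditivity gives

$$\operatorname{ov}(Q_n,\nu)\le o(1)+F_\nu,\qquad F_\nu=\sum_{u\text{ regular}}\min\big(\mu(u),\nu(G_u)\big).$$

If $u$ is regular and has $s$ special entries, then $G_u$ is uniformly distributed on a set $X_u$ of $2^{(s)_r}$ worlds. Given the set of special positions, any world in $X_u$ determines $u$ by recognisability. Thus the sets $X_u$ are disjoint for distinct regular tuples with the same special positions.

There are at most $n^s$ sets of $s$ positions. For large $n$ and $s\ge\lambda/2$, we have $(s)_r\ge s(s-1)\ge2s\log n$. Therefore

$$\mathbb EF_\nu\le\sum_{u\text{ regular}}\frac{\nu(X_u)}{|X_u|}\le\sum_{s\ge\lambda/2}n^s2^{-(s)_r}\le\sum_{s\ge\lambda/2}n^{-s}=o(1),$$

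uniformly in $\nu$.

Changing one pure atom affects only tuples that contain all its arguments. These have total measure at most $(np/M)^r=(\lambda/M)^r$, which bounds the change in $F_\nu$. There are at most $M^r$ pure atoms, so (1) gives

$$\Pr(F_\nu\ge\mathbb EF_\nu+1/n)\le\exp(-2D),\qquad D=\frac{M^r}{n^2\lambda^{2r}}.$$

Since $\Delta_n-\Delta_{n-2\lambda}=O(n^{r-2}\log n)$, we have $\log D=r\Delta_n-O(n^{r-2}\log n)$. For a suitable $C$, the hypothesis therefore implies $|\mathcal N|\le\exp(D)$. By a union bound, some choice of the pure atoms makes $\operatorname{ov}(Q_n,\nu)=o(1)$ simultaneously for all $\nu\in\mathcal N$. ∎

By a *formalism* we mean any assignment of families of distributions to a set of finite binary strings. The families need not be projective, and the assignment need not be computable.

**Corollary 1.** *Fix $0<\varepsilon<1$.*

*(i) For every formalism and every sufficiently large $n$, some $Q\in\mathcal I$ has the property that every description approximating $Q_n$ within $\varepsilon$ has length at least $2^{r\Delta_n-O(n^{r-2}\log n)}$. Determinate programs of length $2^{r\Delta_n+O(\log n)}$ suffice for all $Q\in\mathcal I$.*

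*(ii) We have $\max_{Q\in\mathcal I}m_Q(n,\varepsilon)=\Delta_n+O(n^{r-2}\log n)$.*

*Proof.* Theorem 1 gives both upper bounds. For (i), apply Theorem 3 and note that there are fewer than $2^{\ell+1}$ strings of length at most $\ell$.

For (ii), put $\varepsilon'=(1-\varepsilon)/2$ and define $K$ by

$$\log K=\Delta_n-(C+5)n^{r-2}\log n.$$

By the second case of Proposition 2, every $K$-type family is, on $[n]$, within $\varepsilon'$ of the blow-up of a structure on

$$T=\big\lceil2n^2(K2^{\Delta_n})^{1/2}/\varepsilon'^2\big\rceil$$

points. There are at most $2^{|L|T^r}$ such structures, and for large $n$

$$\log(|L|T^r)\le r\Delta_n-Cn^{r-2}\log n.$$

Theorem 3, applied with error $\varepsilon+\varepsilon'$, gives a family $Q$ farther than $\varepsilon+\varepsilon'$ from all these blow-ups on $[n]$. It is then farther than $\varepsilon$ from every $K$-type family. Proposition 1 gives $m_Q(n,\varepsilon)>\log K$. ∎

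**Example 2.** For one binary relation, $\Delta_n=2n-1$. At any fixed error in $(0,1)$, the worst family with IP needs $2n+O(\log n)$ probabilistic facts in a projective program. The worst-case program length is $16^n$ up to polynomial factors, although there are $2^{n^2}$ worlds. For one ternary relation and a fixed error in $(0,1/e)$, the worst-case number of facts is $3n^2-3n+O(\log n)$.

## 4. Discussion and conclusion

The classification in [6] shows that determinate programs exhaust the expressive power of projective generalised programs. Theorems 1 and 2 add a quantitative counterpart. When approximating families with IP to a fixed error below $1/e$, higher-arity facts, real weights and an unrestricted deterministic part together save at most $O(\log n)$ probabilistic facts in the worst case. An individual needs about as many latent bits as there are atoms that mention it.

The lower bound on facts uses only $(*)$. It therefore also bounds the number of types in any relational block model, including the essentially asymmetric ones that [6] shows to lie outside the distribution semantics. It also applies to the function-free stratified programs of [4] without propositions, even if only their reduct is projective. Such a reduct is the reduct of a determinate program with the same probabilistic symbols [4, Theorems 23 and 31 of the arXiv version].

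Some restriction such as projectivity is necessary in Theorem 2. A copy of $L$ together with $\lceil\log(1/\varepsilon)\rceil$ further unary symbols provides at least $a_n+\log(1/\varepsilon)$ fair bits on $[n]$. An unrestricted map can use these to approximate any distribution on $n$-worlds within $\varepsilon$. Corollary 1(i) shows that this does not avoid the cost of describing the map. The same length bound holds for probabilistic answer set programs and for Markov logic networks with finitely written weights.

Several questions remain. We have not determined the coefficient of $\log n$ in Theorem 2. For $r\ge3$ and errors of at least $1/e$, our bounds on the number of facts differ by $O(n^{r-2}\log n)$. Finally, our hard families come from probabilistic and category arguments, and we show that a single family is hard only at infinitely many domain sizes. It would be interesting to find an explicit family that attains the lower bound at every large size.
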